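\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Boundary Saturation and Minimax Rates for\\ Iterated Data Sharpening in Derivative Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterated data sharpening lowers the interior bias of the local linear derivative estimator to any order with a single bandwidth. We determine what it achieves, for the Gaussian kernel, when the boundary is included and the number of steps grows with the sample size $n$. Local linear sharpening saturates: after any polynomial number of steps, the integrated mean squared error for the derivative is at least $n^{-1/2-o(1)}$, even for a quadratic regression function. The unsharpened estimator already has rate $n^{-1/2}$. The underlying boundary error survives every adjustment of the responses of polynomial size. Nadaraya--Watson sharpening does not saturate. After $\sqrt n$ steps it attains the minimax rate for every H\"older smoothness $s>1$ and every derivative of order below $s$, with no logarithmic loss, on any Lipschitz domain in $\R^d$ and with no smoothness of the design density. For the gradient, $n^{(s-1)/(2s+d)+o(1)}$ steps are necessary and sufficient. The best stable sharpening coefficients halve this exponent.
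\end{abstract}

\section{Introduction}

Local linear regression is usually preferred to the Nadaraya--Watson estimator because it adapts to the design and corrects itself at the boundary (Fan and Gijbels, 1996). Data sharpening tries to reduce the bias of such a smoother by adjusting the data that it receives (Choi, Hall and Rousson, 2000). Adding residuals to the responses repeatedly gives the iterated sharpening of Chen, Braun and Shi (2025). The same recursion is known as $L_2$ boosting (B\"uhlmann and Yu, 2003), and its first step is the twicing of Tukey (1977).

Chang and Braun (2026) applied this recursion to derivatives. Working with equivalent kernels at an interior point, they showed that $l$ steps reduce the bias of the local linear slope to $O(h^{2l+2})$, and that all sharpening coefficients equal one for the Gaussian kernel. They left the boundary and a closer study of the variance for future work. These two issues decide whether one low-order smoother with one bandwidth can replace a high-order fit.

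Earlier results do not settle this. Di Marzio and Taylor (2008) and Cornillon, Hengartner and Matzner-L{\o}ber (2008) studied the spectrum of the iterated Nadaraya--Watson smoother. Park, Lee and Ha (2009) obtained the optimal rate for a regression function of smoothness $s$, at interior points and for a design density of smoothness $s-1$. Chatla (2022) treated a symmetrized smoother, also with a smooth design density. For Gaussian kernel ridge regression, Hou and Li (2026) bounded derivative errors on a closed cube under rough designs, with an extra power of $\log n$. Lin and Reimherr (2025) obtained exact rates for the function itself from fixed-bandwidth Gaussian spectral algorithms, under eigenfunction conditions and with a regularization that corresponds to exponentially many iterations.

This paper shows that iteration reverses the usual ranking of the two smoothers. The local linear slope has an integrated squared error of at least $h^3n^{-o(1)}$ near the boundary, whatever responses of polynomial size it is given (Theorem~\ref{thm:floor}). The obstruction comes from the complex zeros of the kernel density estimate of the design. As a result, the estimator of Chang and Braun cannot improve on $n^{-1/2}$ by any power of $n$ (Theorem~\ref{thm:sat}). Differentiating the fitted curve does not help, and the fitted curve itself cannot improve on $n^{-5/6}$ by any power of $n$. These statements are compatible with their interior theorem.

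The derivative of the sharpened Nadaraya--Watson fit has the same equivalent kernel in the interior of a uniform design. Nevertheless, it attains the optimal rates of Stone (1982) on the whole domain (Theorem~\ref{thm:upper}). We also find the exponent of the number of steps that this requires (Theorem~\ref{thm:steps}).

\section{Background}

\subsection{Kernel Estimators of Derivatives}

Let $\Omega\subset\R^d$ be the closure of a bounded connected Lipschitz domain, and consider
\[
Y_i=g(x_i)+\varepsilon_i,\qquad x_i\in\Omega,\quad i=1,\dots,n.
\]
The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Risks are conditional on the design, whose empirical measure is $P_n$. We write $g\in C^s$ if $g$ extends to a function on $\R^d$ with finite H\"older norm of order $s$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\|u\|_n^2=n^{-1}\sum|u_i|^2$. Where a vector is required, a function stands for its values at the design points.

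Let $K$ be the standard Gaussian density and $K_h(x)=h^{-d}K(x/h)$. For a response vector $u$, set
\[
G_u(x)=\frac1n\sum_iu_iK_h(x-x_i),\qquad Z=G_{\one},\qquad m_u=G_u/Z .
\]
Thus $m_u$ is the Nadaraya--Watson fit. Its smoother matrix $N$, given by $(Nu)_i=m_u(x_i)$, is self-adjoint for $\langle u,v\rangle_Z=n^{-1}\sum Z(x_i)u_i\bar v_i$, and
\begin{equation}\label{eq:form}
\langle Nu,u\rangle_Z=(2\pi)^{-d}\int e^{-h^2|\omega|^2/2}\Big|\frac1n\sum_ju_je^{-i\omega\cdot x_j}\Big|^2d\omega .
\end{equation}
Since $N$ is also a stochastic matrix, its spectrum lies in $[0,1]$.

For $\Omega=[0,1]$, let $a_u(x)$ and $b_u(x)$ be the local linear intercept and slope, and let $(Su)_i=a_u(x_i)$. Under the weights $K_h(x-x_i)$ the design has mean $\mu=x+h^2Z'/Z$ and variance $h^2\mu'$, and its covariance with $u$ is $h^2m_u'$. Hence
\begin{equation}\label{eq:LL}
b_u=m_u'/\mu',\qquad a_u=m_u+(x-\mu)b_u .
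\end{equation}
With $D=Z^2\mu'=Z^2+h^2(ZZ''-Z'^2)$, this gives the entire functions
\begin{equation}\label{eq:entire}
Db_u=ZG_u'-Z'G_u,\qquad Da_u=(Z+h^2Z'')G_u-h^2Z'G_u' .
\end{equation}

\subsection{Sharpening Schemes}

The Gaussian estimator of Chang and Braun (2026) is $b_{\tilde Y}$, where
\begin{equation}\label{eq:CB}
\tilde Y=q_l(S)Y,\qquad q_l(\lambda)=\sum_{j=0}^l(1-\lambda)^j .
\end{equation}
For the Nadaraya--Watson version we allow general coefficients $\alpha_0=1,\alpha_1,\dots,\alpha_l$. We estimate $\partial^\nu g$ by $\partial^\nu\hat g$, where
\begin{equation}\label{eq:NW}
\hat g=m_{q(N)Y},\qquad q(\lambda)=\sum_{j=0}^l\alpha_j(1-\lambda)^j .
\end{equation}
The identity
\[
\Theta(\lambda):=\lambda q(\lambda)=1-(1-\lambda)p(\lambda)
\]
matches the choices of coefficients with the polynomials $p$ of degree at most $l$ such that $p(0)=1$. We say that the scheme has \emph{strength} $\tau\ge1$ if, on $[0,1]$ and for a fixed constant $C_0$,
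\begin{equation}\label{eq:strength}
(1+\tau\lambda)|p(\lambda)|\le C_0,\qquad (\lambda+\tau^{-1})^k|p^{(k)}(\lambda)|\le C_0\quad(k=1,2).
\end{equation}
In that case $|q|\le C\tau$ and $(\lambda+\tau^{-1})^k|\Theta^{(k)}|\le C$ for $k=0,1,2$.

\begin{example}[Two choices of coefficients]\label{ex}
If every $\alpha_j$ is one, then $p=(1-\lambda)^l$, which has strength $l$.

Chebyshev polynomials $T_M$ give the square-root acceleration familiar from inverse problems (Hanke, 1991). Take $p=F^2$ with $F(\lambda)=\{1-T_M(1-2\lambda)\}/(2M^2\lambda)$, so that $l=2M-2$. On $[0,1]$ we have $0\le F\le\min\{1,(M^2\lambda)^{-1}\}$. Differentiating $\lambda F$ gives $|\lambda F'|\le2$ and $|\lambda^2F''|\le M^2\lambda+4$, and Markov's inequality gives $|p^{(k)}|\le CM^{2k}$. So this scheme has strength $M^2\asymp l^2$.
\end{example}

\subsection{Assumptions}

Put
\[
L=\log n,\qquad \rho=h\sqrt L,\qquad \Lambda=\sqrt L/h .
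\]
Conditions (C1) and (C2) are assumed throughout, and (C3) only where stated.
\begin{itemize}
\item[(C1)] $n^{-1/d+\theta}\le h\le n^{-\theta}$ for a fixed, arbitrarily small $\theta>0$.
\item[(C2)] $\Omega$ has a partition into cells $Q$ of positive volume and diameter at most $n^{-1/d}L^2$, with $\kappa_0^{-1}|Q|\le P_n(Q)\le\kappa_0|Q|$ for a fixed $\kappa_0$.
\item[(C3)] $\Omega=[0,1]$, and for a fixed positive Lipschitz density $f$, every interval $I\subset\Omega$ of length at most $h$ satisfies $|P_n(I)-\int_If|\le hn^{-\theta/3}$.
\end{itemize}
Equally spaced points on $[0,1]$ satisfy (C2) and (C3). A sample from any density bounded away from zero and infinity satisfies (C2) with probability tending to one. To see this, apply Bernstein's inequality to the Voronoi cells of a maximal $\frac12n^{-1/d}L^2$-separated subset of $\Omega$. A sample from a positive Lipschitz density satisfies (C3) in the same sense, by applying the inequality to intervals with endpoints in $n^{-1}\mathbb Z$.

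All statements are for sufficiently large $n$. The positive constants $c,C$ may depend on any fixed parameter, but not on $n$, $h$, $l$ or the particular design. An inequality containing $n^{-B}$ holds for every fixed $B>0$.

By (C2), balls of radius $h$ have $P_n$-mass at most $Ch^d$, and at least $ch^d$ if centred in $\Omega$. Therefore $|\partial^\nu Z|\le Ch^{-|\nu|}$ on $\R^d$ and $Z\asymp1$ on $\Omega$. When $\Omega=[0,1]$ we also have $\mu'\asymp D\asymp1$ on $\Omega$, because two intervals at distance $h$ from each other both carry weight at least $c$. Under (C3), integration by parts on intervals of length between $h/2$ and $h$ gives
\begin{equation}\label{eq:quad}
\Big|\int W\,dP_n-\int Wf\Big|\le Cn^{-\theta/3}\int_0^1(|W|+h|W'|).
\end{equation}

\section{Iterated Data Sharpening up to the Boundary}

\subsection{General framework}

For an entire function $F$ on $\mathbb C^d$, let $[F]$ be the supremum of $|F|$ over the complex points within distance $2\rho$ of $\Omega$. Since $|K_h(x+iy)|=K_h(x)e^{|y|^2/2h^2}$, Cauchy's estimate gives
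\[
[\partial^\nu G_u]\le n^C\|u\|_n ,
\]
with $C$ depending only on $\nu$ and $d$. Such factors $n^C$ will be absorbed into $n^{-B}$. For $x\in\Omega$, define
\[
\M F(x)=\Big(\rho^{-d}\int_{y\in\Omega,\ |y-x|\le\rho}|F(y)|^2dy\Big)^{1/2}+n^{-B}[F].
\]
By Fubini's theorem, $\|\M F\|\le C(\|F\|+n^{-B}[F])$.

The first lemma says that on the scale $\rho$ these functions behave like polynomials of degree $O(L)$. Local polynomial approximation is used in a similar way by Rieger and Zwicknagl (2010) and Hou and Li (2026).

\begin{lemma}\label{lem:local}
Let $F$ be entire and $x\in\Omega$.
\begin{itemize}
\item[(i)] If $0<\epsilon\le1$, $z\in\mathbb C^d$ and $|z-x|\le\epsilon\rho$, then $|F(z)|\le CL^de^{CL\sqrt\epsilon}\M F(x)$, with $C$ independent of $\epsilon$.
\item[(ii)] $|\partial^\nu F(x)|\le L^Ch^{-|\nu|}\M F(x)$.
\item[(iii)] If $U$ is a union of cells, then $\|F1_U\|\le C\|F1_U\|_n+n^{-\theta/2}\|\M F\|$, and likewise with $\|F1_U\|$ and $\|F1_U\|_n$ exchanged. In particular,
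$\|F\|+n^{-B}[F]\asymp\|F\|_n+n^{-B}[F]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $M=\lceil2BL\rceil$. Cauchy's estimate on complex lines gives $|F-P|\le n^{-B}[F]$ for $|z-x|\le\rho$. By the cone condition, $\Omega$ contains a parallelepiped of fixed shape and diameter $\rho$ with a vertex at $x$. Map it affinely to $[0,1]^d$. There, a Legendre expansion gives $\sup|P|\le(M+1)^d\|P\|_{L^2}$.

By Bernstein's lemma, a polynomial of degree $M$ bounded by one on $[0,1]$ is bounded by $e^{CM\sqrt t}$ at complex distance $t$ from that interval. Applying this in each coordinate proves (i). Part (ii) follows from (i) with $\epsilon=L^{-2}$ and Cauchy's estimate.

The same choice of $\epsilon$ and Schwarz's lemma give $|F(x')-F(x)|\le L^Cn^{-\theta}\M F(x)$ for $x,x'$ in one cell. Square this, average $x$ over the cell by Lebesgue measure and $x'$ by $P_n$, and sum over cells using (C2). This proves (iii).
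\end{proof}

\subsection{The local linear case}

In this subsection $\Omega=[0,1]$, $\Phi$ is the standard normal distribution function, and $g$ is a fixed function in $C^s$ with $s>2$ and $g''(0)\ne0$. The first result allows the responses to be adjusted in any way, even with knowledge of $g$.

\begin{theorem}\label{thm:floor}
Fix $A,\gamma>0$. Every $u\in\R^n$ with $\|u\|_n\le n^A$ satisfies
\[
\|b_u-g'\|^2\ge h^3\exp(-CL^{3/4}).
\]
Under (C3), it also satisfies $\|a_u-g\|^2\ge h^5n^{-\gamma}$ and $\|a_u'-g'\|^2\ge h^3n^{-\gamma}$.
\end{theorem}

\begin{proof}
We bound the integrals over $[0,\rho]$, and may take $\gamma$ small. Local linear fitting reproduces linear functions. The remainder in the second-order Taylor expansion of $g$ has squared norm at most $h^5n^{-c}$ on $[0,\rho]$, and its derivative has squared norm at most $h^3n^{-c}$. It is therefore enough to treat $g(x)=x^2/2$.

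\emph{The slope.} We claim that some circle $|z|=Rh$ with $R\le C$ encloses a zero of $Z$ and has $|Z|\ge c$ on it. It suffices to prove this along a subsequence of any sequence of designs and bandwidths. Since $|Z(hz)|\le Ce^{|\operatorname{Im}z|^2/2}$, a subsequence of $Z(h\,\cdot)$ converges locally uniformly to an entire function of order at most two. The limit lies between two positive constants on $[0,\infty)$. It tends to zero at $-\infty$, because $Z(-ht)\le e^{-t^2/2}Z(0)$ for $t\ge0$. No exponential of a polynomial has both properties, so by Hadamard's factorization theorem the limit has a zero. Choose a circle that encloses this zero and passes through none. Hurwitz's theorem gives the claim.

The function $F=D(b_u-x)$ is entire, with $[F]\le n^C$. By \eqref{eq:LL},
\[
F/Z^2=m_u'-x\mu'=(m_u-x\mu)'+x+h^2Z'/Z .
\]
The integral of the right side around the circle is $2\pi ih^2$ times the number of enclosed zeros. Hence $|F|\ge ch$ somewhere on the circle. Lemma~\ref{lem:local}(i), with $x=0$ and $\epsilon=C/\sqrt L$, now gives $\rho^{-1}\int_0^\rho F^2\ge h^2\exp(-CL^{3/4})$. Since $D\asymp1$, the first bound follows.

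\emph{The intercept.} Suppose that $\int_0^\rho(a_u-x^2/2)^2\le h^5n^{-\gamma}$ along a subsequence. Put
\[
\mathsf Z(z)=\frac{Z(hz)}{f(0)},\qquad \mathsf G(z)=\frac{G_u(hz)}{f(0)h^2},\qquad R=\epsilon\sqrt L,
\]
where $\epsilon$ is a small constant. By \eqref{eq:quad}, both $\mathsf Z-\Phi$ and $\mathsf Z'-K$ are $O(n^{-\theta/3}e^{|z|^2})$ on $|z|\le2R$. Also $|K|\ge cn^{-2\epsilon^2}$ there. So $\mathsf Z'$ has no zero in this disc, and the functions
\[
J=\frac{\mathsf Z}{\mathsf Z'}=\frac\Phi K+O(n^{-c}),\qquad
w=\frac{\mathsf G-\frac12z^2\mathsf Z-z\mathsf Z'}{\mathsf Z'}
\]
are analytic in it, with $|w|\le n^C$. Substitution in \eqref{eq:entire} shows that, at $x=hz$,
\[
D(a_u-x^2/2)=f(0)^2h^2\,\mathsf Z'^2\,(Jw-w'-1).
\]
By Lemma~\ref{lem:local}(i), the left side is at most $h^2n^{-\gamma/3}$ in modulus on the disc if $\epsilon$ is small. Thus, uniformly on $|z|\le2R$,
\begin{equation}\label{eq:ode}
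w'=Jw-1+o(1).
\end{equation}

We next bound $w$ on the circle $|z|=R$. The Mills ratio $\mathcal R(z)=\int_0^\infty e^{-zt-t^2/2}dt$ is $O(1/(1+|z|))$ for $\re z\ge0$, and
\begin{equation}\label{eq:mills}
\Phi(z)/K(z)=\mathcal R(-z)=1/K(z)-\mathcal R(z).
\end{equation}

First let $\re z>0$ and $\re(z^2)\ge8\log L$. Then $|J|\ge L^3$ within distance $1/L$ of $z$. Let $w_j$ be the maximum of $|w|$ within distance $j/L^2$ of $z$. Equation \eqref{eq:ode} and Cauchy's estimate give $w_j\le L^{-1}w_{j+1}+2L^{-3}$ for $j<\lfloor L\rfloor$. Since $L^{-\lfloor L\rfloor}n^C\to0$, we obtain $|w(z)|\le1$.

In particular $|w(R)|\le1$. As $J\ge1$ on $[0,R]$, solving \eqref{eq:ode} backwards gives $|w(0)|\le C$. Now let $|\arg z|\ge\pi/4$. The integral $\int_0^ze^{t^2/2}dt$ is bounded on $\re(z^2)\le0$, so \eqref{eq:mills} gives $|\int_0^{z}J|\le C\log R$ for all such $z$ with $|z|\le R$. Solving \eqref{eq:ode} along the ray from $0$ gives $|w(z)|\le R^C$.

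The remaining arcs have angular measure $O(L^{-1}\log L)$, and $\log|w|\le CL$ on them. The mean of $\log^+|w|$ over the circle is therefore $O(\log R)$. By subharmonicity, $|w|\le R^{C_1}$ on $|z|\le R/2$ for some constant $C_1$. Hence $w^{(k)}(0)\to0$ for each $k>C_1$.

Since $w(0)$ is bounded, \eqref{eq:ode} shows that a subsequence of $w$ converges locally uniformly to a solution of $w'=(\Phi/K)w-1$. This solution must be a nonzero polynomial. Then $\Phi/K$ would be a rational function, which is false. This proves the second bound.

\emph{The derivative of the intercept.} Subtracting $a_u(0)$ from $u$ keeps $\|u\|_n\le n^C$ and makes $a_u(0)=0$. Then $\int_0^\rho(a_u-x^2/2)^2\le\rho^2\int_0^\rho(a_u'-x)^2$, and the second bound gives the third.
\end{proof}

The matrix $S$ is not self-adjoint, so the responses \eqref{eq:CB} could conceivably become very large while the fit stays moderate. The next lemma excludes this. Write $|u|_\circ=\min_t\|u-t\one\|_n$.

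\begin{lemma}\label{lem:blow}
Assume (C3) and $l\le n^A$. For every $y$, the vector $u=q_l(S)y$ satisfies $|u|_\circ\le n^C(\|y\|_n+|Su|_\circ)$.
\end{lemma}

The proof is given in Appendix~\ref{app:blow}. We can now state the main result for local linear sharpening.

\begin{theorem}\label{thm:sat}
Assume (C3), and fix $A,\gamma>0$. For every $0\le l\le n^A$ and every bandwidth satisfying (C1), the sharpened responses \eqref{eq:CB} give
\[
\E\|b_{\tilde Y}-g'\|^2\ge n^{-1/2-\gamma},\qquad
\E\|a_{\tilde Y}'-g'\|^2\ge n^{-1/2-\gamma},\qquad
\E\|a_{\tilde Y}-g\|^2\ge n^{-5/6-\gamma}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal T_u$ be $b_u$ or $a_u'$ with $k=1$, or $a_u$ with $k=0$. We may suppose that the risk is at most one. Let $\mathcal B$ be the map $y\mapsto\mathcal T_{q_l(S)y}$ from $(\R^n,\|\cdot\|_n)$ to $L^2$. The integrated variance is $\sigma^2\|\mathcal B\|_F^2/n$, where $\|\cdot\|_F$ is the Hilbert--Schmidt norm. So $\|\mathcal B\|_F\le C\sqrt n$.

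Let $\Pi_j$ project orthogonally onto the vectors that are constant on each of $j$ equal subintervals. For $1\le j\le1/h$,
\begin{equation}\label{eq:proj}
\|(I-\Pi_j)Su\|_n\le Cj^{-k}\|\mathcal T_u\|+n^{-B}|u|_\circ .
\end{equation}
For $a_u'$, this is the Cauchy--Schwarz inequality on each subinterval. For $b_u$, use \eqref{eq:LL}: treat $m_u$ in the same way, and bound $(x-\mu)b_u$ using $|x-\mu|\le Ch$ and Lemma~\ref{lem:local}(iii) for $Db_u$. For $a_u$, apply Lemma~\ref{lem:local}(iii) to $D(a_u-\int a_u)$, which does not change when a constant is added to $u$.

\emph{Bias.} Lemma~\ref{lem:blow} and \eqref{eq:proj} with $j=1$ and $B$ large give
\begin{equation}\label{eq:poly}
|q_l(S)y|_\circ\le n^C\|y\|_n .
\end{equation}
The estimator has mean $\mathcal T_u$ with $u=q_l(S)g$. If $k=1$, the constant part of $u$ can be removed. If $k=0$, it is at most $n^C$, because $\|a_u-g\|\le1$. By Theorem~\ref{thm:floor}, the squared bias is at least $h^{5-2k}n^{-\gamma}$.

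\emph{Variance.} The symmetric matrix $H_{ij}=K_h(x_i-x_j)/\{n\sqrt{Z(x_i)Z(x_j)}\}$ is similar to $N$. By \eqref{eq:quad}, $h\tr H\to(2\pi)^{-1/2}$ and $h\tr H^2\to(4\pi)^{-1/2}$. Hence $\tr(H^2-H/2)\ge c/h$, and at least $c/h$ eigenvalues of $H$ lie in $[\frac12,1]$. We compare $H$ with
\[
S_{ij}=\frac{K_h(x_i-x_j)}{nZ(x_i)}\Big\{1+\frac{(x_i-\mu(x_i))(x_j-\mu(x_i))}{h^2\mu'(x_i)}\Big\}.
\]
Each row of $S-H$ has sum of squares $O(1/(nh))$. For $x_i\in[\sqrt h,1-\sqrt h]$ the sum is $o(1/(nh))$, since $hZ'=o(1)$ on $[\sqrt h/2,1-\sqrt h/2]$. Thus $\|S-H\|_F^2=o(1/h)$.

Kahan (1975) proved that the eigenvalues of an arbitrary matrix $S$ and a Hermitian matrix $H$ can be paired so that the squared distances sum to at most $2\|S-H\|_F^2$. So at least $c/h$ eigenvalues of $S$ satisfy $|1-\lambda|\le\frac34$. The eigenvalues of $W=(I-\Pi_1)Sq_l(S)$ are the numbers $1-(1-\lambda)^{l+1}$, with the one belonging to $\one$ replaced by zero. After decreasing $c$, at least $M=\lfloor c/h\rfloor$ of them have modulus at least $\frac14$.

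Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$. By \eqref{eq:proj} and \eqref{eq:poly}, $s_1\le n^C$. Weyl's inequality bounds the product of the $M$ largest eigenvalue moduli by $s_1\cdots s_M$. With $j=\lfloor M/L\rfloor$, it gives $s_{j+1}\cdots s_M\ge e^{-CM}$. Since $\Pi_j$ has rank $j$, the Eckart--Young theorem and the inequality of arithmetic and geometric means yield
\[
\|(I-\Pi_j)W\|_F^2\ge\sum_{i>j}s_i^2\ge cM .
\]
By \eqref{eq:proj} and \eqref{eq:poly}, the left side is at most $Cj^{-2k}\|\mathcal B\|_F^2+1$. The integrated variance is therefore at least $c/(L^2nh^{1+2k})$.

Use the bias bound if $h\ge n^{-1/6}$ and the variance bound otherwise. In both cases the risk is at least $n^{-(5-2k)/6-\gamma}$.
\end{proof}

For comparison, on an equally spaced design with $g\in C^3$, the unsharpened slope has risk $O(h^3+1/(nh^3))$. This is $O(n^{-1/2})$ at $h=n^{-1/6}$.

\subsection{The Nadaraya--Watson case}

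We return to general $d$ and $\Omega$. Let $g\in C^s$ with $s>1$, extended with compact support, and let the scheme \eqref{eq:NW} have strength $\tau\le n^A$. Fix a radial Schwartz function $\psi$ whose Fourier transform equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. Put $\psi_t(x)=t^d\psi(tx)$.

Two lemmas are needed. The first shows that the bias due to the boundary and the design decays almost like $1/\tau$.

\begin{lemma}\label{lem:source}
For each $\gamma>0$ there is $\epsilon\in(0,1)$ such that $g_0=\psi_{\epsilon\Lambda}*g$ satisfies
\[
\|(I-N)p(N)g_0\|_n\le n^{\gamma}h/\tau .
\]
\end{lemma}

\begin{proof}
For real $v$, the symmetry of $K$ gives
\begin{equation}\label{eq:dual}
\langle(I-N)g_0,v\rangle_Z=\int(G_{g_0v}-g_0G_v)\,dP_n .
\end{equation}
With $\bar g=K_h*g_0$, we have the Hermite expansion
\[
G_{g_0v}=\sum_\nu\frac{h^{2|\nu|}}{\nu!}\,\partial^\nu\bar g\;\partial^\nu G_v .
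\]
Indeed, for $g_0(x)=e^{i\xi\cdot x}$ both sides equal $e^{i\xi\cdot x-h^2|\xi|^2/2}G_v(x+ih^2\xi)$, and our $g_0$ is an integral of these functions over a bounded set of $\xi$.

Since $\nabla g_0$ is bounded, $|\bar g-g_0|\le Ch$. Bernstein's inequality for band-limited functions gives $|\partial^\nu\bar g|\le C(2\epsilon\Lambda)^{|\nu|-1}$ for $|\nu|\ge1$, with $C$ independent of $\nu$. Now use $h^2\Lambda=\rho$ and Cauchy's estimate on the polydisc of radius $4\epsilon\rho$. The series is dominated by a geometric one, and
\[
|G_{g_0v}-g_0G_v|(x)\le\frac{Ch}\epsilon\sup_{|z-x|\le4\sqrt d\,\epsilon\rho}|G_v(z)|.
\]
At $x=x_i$, bound the supremum by Lemma~\ref{lem:local}(i) with centre at any point of the cell of $x_i$, and average over that cell. Lemma~\ref{lem:local}(iii) with $B=A$ then gives
\[
|\langle(I-N)g_0,v\rangle_Z|\le C\epsilon^{-1}L^dn^{C\sqrt\epsilon}\,h\,(\|Nv\|_n+n^{-A}\|v\|_n),
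\]
with $C$ independent of $\epsilon$. Take $v=p(N)v'$ with $\|v'\|_Z=1$. By \eqref{eq:strength} the last bracket is at most $C/\tau$. Choosing $\epsilon$ small and taking the supremum over $v'$ completes the proof.
\end{proof}

The second lemma shows that the sharpened smoother remains local. Put $\delta=h^{1/(2d+2)}$, and let $\Gamma_t$ be the set of points of $\Omega$ within distance $t$ of the boundary. Since the boundary is Lipschitz, $|\Gamma_t|\le Ct$.

\begin{lemma}\label{lem:comm}
For every $y$, $\|1_{\Gamma_{3\delta}}\Theta(N)y\|_n\le n^{-c}\max_i|y_i|$.
\end{lemma}

The proof is given in Appendix~\ref{app:comm}.

\begin{theorem}\label{thm:upper}
Let $s>1$, $k=|\nu|<s$ and $\gamma>0$. Uniformly over $g$ in a ball of $C^s$,
\[
\E\|\partial^\nu\hat g-\partial^\nu g\|^2\le C\Lambda^{2k}\Big(\Lambda^{-2s}+\frac{\Lambda^d}n+\frac{n^\gamma h^2}{\tau^2}\Big).
\]
In particular, if $h\asymp n^{-1/(2s+d)}\sqrt{\log n}$ and $n^{(s-1)/(2s+d)+\gamma}\le\tau\le n^A$, then
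\begin{equation}\label{eq:minimax}
\E\|\partial^\nu\hat g-\partial^\nu g\|^2\le Cn^{-2(s-k)/(2s+d)}.
\end{equation}
The choice $\alpha_j\equiv1$, $l=\lceil\sqrt n\rceil$ gives \eqref{eq:minimax} for all $s$, $k$ and $d$.
\end{theorem}

\begin{proof}
By Leibniz's rule, $|\partial^\nu(F/Z)|\le C\sum_{\nu'\le\nu}\Lambda^{k-|\nu'|}|\partial^{\nu'}F|$ on $\Omega$. It is therefore enough to bound derivatives of numerators.

Let $u=q(N)y$. Then $\|u\|_n\le C\tau\|y\|_n$ and $\|G_u\|_n\le C\|y\|_n$. Lemma~\ref{lem:local}(iii) gives
\begin{equation}\label{eq:Gu}
\|G_u\|+\|\M G_u\|\le C\|y\|_n .
\end{equation}
The Fourier transform of $G_u$ is bounded by $\|u\|_ne^{-h^2|\omega|^2/2}$, so frequencies above $\kappa\Lambda$ contribute $O(n^{-B}\|y\|_n)$ to $\partial^\nu G_u$ when the constant $\kappa$ is large. The integral of $|\partial^\nu\psi_{\kappa\Lambda}|$ over $|x|>\delta$ is smaller than any power of $n$, because $\Lambda\delta\ge n^{\theta/2}$. Thus
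\begin{equation}\label{eq:interior}
\partial^\nu G_u=(\partial^\nu\psi_{\kappa\Lambda})*(G_u1_\Omega)+O(n^{-B}\|y\|_n)\qquad\text{on }\Omega\setminus\Gamma_\delta .
\end{equation}

\emph{Variance.} The variance at $x$ is $\sigma^2n^{-1}\sup_{\|y\|_n\le1}|\partial^\nu m_u(x)|^2$. Outside $\Gamma_\delta$, it is at most $C\Lambda^{2k+d}/n$ by \eqref{eq:Gu}, \eqref{eq:interior} and the Cauchy--Schwarz inequality. On $\Gamma_\delta$, Lemma~\ref{lem:local}(ii) gives the same bound with an extra factor $L^C$. Since $L^C|\Gamma_\delta|\to0$, the integrated variance is at most $C\Lambda^{2k+d}/n$.

\emph{Bias from high frequencies.} Take $g_0$ from Lemma~\ref{lem:source} with $\gamma/3$ in place of $\gamma$, and put $e=g-g_0$. All moments of $\psi$ of positive order vanish, so $|\partial^\nu e|\le C\Lambda^{k-s}$ and $|e|\le C\Lambda^{-s}$. Let $u=q(N)e$. Outside $\Gamma_\delta$, Young's inequality in \eqref{eq:interior} bounds the $L^2$ norm of $\partial^\nu G_u$ by $C\Lambda^{k-s}$. For the boundary strip, let $U$ be the union of the cells meeting $\Gamma_{2\delta}$. Lemmas~\ref{lem:local} and~\ref{lem:comm} and \eqref{eq:Gu} give
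\[
\|1_{\Gamma_\delta}\partial^\nu G_u\|
\le L^C\Lambda^k\big(\|1_UG_u\|_n+n^{-\theta/2}\|e\|_n\big)
\le L^Cn^{-c}\Lambda^{k-s}.
\]
Hence $\|\partial^\nu(m_u-e)\|\le C\Lambda^{k-s}$.

\emph{Bias from low frequencies.} Let $u=q(N)g_0$. The function $F=G_u-Zg_0$ is entire, and $[F]\le n^C$ because $|g_0(x+iy)|\le Ce^{2\Lambda|y|}$. At the design points $F/Z=-(I-N)p(N)g_0$. Lemmas~\ref{lem:source} and~\ref{lem:local} give $\|\partial^\nu(F/Z)\|\le L^C\Lambda^kn^{\gamma/3}h/\tau$.

Adding the three bounds proves the first assertion, and \eqref{eq:minimax} follows by substitution. The last assertion holds because $(s-1)/(2s+d)<\frac12$.
\end{proof}

\subsection{Implications for the number of steps}

For the gradient, the last term in Theorem~\ref{thm:upper} is $\tau^{-2}$, up to an arbitrarily small power of $n$. We show that no choice of bandwidth removes it. Call the coefficients \emph{stable} if $|p|\le1$ on $[0,1]$. This ensures that sharpening does not increase the $\|\cdot\|_Z$ norm of the residuals. Both schemes in Example~\ref{ex} are stable.

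\begin{theorem}\label{thm:steps}
Suppose that $|p|\le1$ and $|p'|\le\tau$ on $[0,1]$, where $1\le\tau\le n^A$, and let $h$ satisfy (C1). Let $g(x)=x^{(1)}$ be the first coordinate. There are densities $f_n$ with $\frac14\le|\Omega|f_n\le2$ such that, for a design sampled from $f_n$, with probability tending to one,
\[
\E\|\nabla\hat g-\nabla g\|^2\ge L^{-C}\tau^{-2}.
\]
\end{theorem}

\begin{proof}
Put $\beta=\tau^{-1}L^{-C_2}$, with $C_2$ chosen below. Define $t>0$ by $e^{-t^2/2}=\beta$, and let
\[
f_n(x)=c_n\{1+\tfrac12\cos(tx^{(1)}/h)\},\qquad c_n\to1/|\Omega|.
\]
We work on the event that (C2) holds. Set $\zeta=L(nh^d)^{-1/2}$.

\emph{The case $\zeta>\beta L^{-C_2}$.} Let $y\perp\one$ be an eigenvector of $N$ with eigenvalue $\lambda$, normalized in $\|\cdot\|_Z$, and let $u=q(N)y$. Apply Poincar\'e's inequality to $m_u$, and Lemma~\ref{lem:local}(iii) to $Z$ times the centred $m_u$. This gives $|\Theta(\lambda)|\le C\|\nabla m_u\|+n^{-1}$. Stability implies $\Theta(\lambda)\ge\lambda$, and (C2) implies $\tr N^2\ge ch^{-d}$. Summing over an eigenbasis shows that the integrated variance is at least $c/(nh^d)\ge L^{-C}\tau^{-2}$.

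\emph{The case $\zeta\le\beta L^{-C_2}$.} For our $g$, identity \eqref{eq:dual} reads
\[
\ell(v):=\langle(I-N)g,v\rangle_Z=h^2\int\partial_1G_v\,dP_n .
\]
By Lemma~\ref{lem:local}, $|\ell(v)|\le L^{C_1}h(\|Nv\|_n+n^{-B}\|v\|_n)$ for all $v$, where $C_1$ depends only on $d$. Take $C_2=C_1+1$.

Fix a smooth $\chi\ge0$, not identically zero, supported in the interior of $\Omega$. Let $v=\chi\sin(tx^{(1)}/h)$, so that $f_nv=c_nv+\frac14c_n\chi\sin(2tx^{(1)}/h)$. Splitting the Fourier integral of $\chi$ at frequency $h^{-1/2}$ gives, uniformly,
\begin{align*}
K_h*(f_nv)&=c_n\beta v+O(\beta L^{-C_2}),\\
h\,\partial_1K_h*(f_nv)&=c_n\beta t\chi\cos(tx^{(1)}/h)+o(\beta t).
\end{align*}
Also $K_h*f_n=c_n+O(\beta)$ on the support of $\chi$. The differences between $G_v$, $h\partial_1G_v$, $Z$ and these three convolutions have mean square $O(1/(nh^d))$ at each design point. With probability tending to one their $\|\cdot\|_n$ norms are at most $\zeta$. Since $\int\chi\cos(tx^{(1)}/h)\,dP_n\to\int\chi/(4|\Omega|)$ in probability, we obtain
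\[
\ell(v)\ge ch\beta,\qquad \|Nv-\beta v\|_n\le C\beta L^{-C_2}.
\]
On $[0,1]$ we have $|\Theta(\lambda)|\le\min(2,2\tau\lambda)$. Therefore
\[
\|N\Theta(N)v\|_n\le C\beta\tau\|Nv\|_n+C\|Nv-\beta v\|_n\le C\beta L^{-C_2},
\]
and $\ell(\Theta(N)v)=o(h\beta)$. The bias $\Delta=\E\hat g-g$ consequently satisfies
\[
|\langle(I-N)\Delta,v\rangle_Z|=|\ell(v)-\ell(\Theta(N)v)|\ge ch\beta .
\]

For $x_i$ in the support of $\chi$ and a large constant $\kappa$, the Gaussian tail gives
\[
|((I-N)\Delta)_i|\le\kappa\rho\sup_{|x-x_i|\le\kappa\rho}|\nabla\Delta(x)|+n^{-B}.
\]
Apply Lemma~\ref{lem:local}(ii) to the entire functions $Z^2\partial_j\Delta$, and sum over cells. This yields $|\langle(I-N)\Delta,v\rangle_Z|\le L^Ch(\|\nabla\Delta\|+n^{-B})$. Hence $\|\nabla\Delta\|\ge L^{-C}\beta$, as required.
\end{proof}

When all coefficients equal one, $|p'|\le l$. Theorems~\ref{thm:upper} and~\ref{thm:steps} then show that
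\[
l=n^{(s-1)/(2s+d)+o(1)}
\]
steps are necessary and sufficient for minimax estimation of the gradient, uniformly over design densities with the above bounds. For arbitrary stable coefficients, Markov's inequality gives $|p'|\le2l^2$. At least $n^{(s-1)/(4s+2d)-o(1)}$ steps are then needed, and the second scheme in Example~\ref{ex} attains this exponent. The smallest powers of $n$ that serve every smoothness are thus $n^{1/2}$ for unit coefficients and $n^{1/4}$ for the best stable coefficients.

\section{Conclusion and Future Directions}

A single Gaussian smoother with a single bandwidth can be sharpened into a rate-optimal estimator of all derivatives, including at the boundary. The Nadaraya--Watson smoother has this property, and the local linear smoother does not within any polynomial number of steps. By \eqref{eq:LL}, the local linear slope divides $m_u'$ by $\mu'$, the scaled local variance of the design. This division gives the familiar boundary correction, and it also produces the residue that blocks further correction.

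Several questions remain. The results are asymptotic, and the factor $n^{-o(1)}$ in Theorem~\ref{thm:floor} leaves room for useful gains at moderate sample sizes. We have not treated other kernels, adjustment of the design points, or a data-driven bandwidth. Finally, the densities in Theorem~\ref{thm:steps} depend on $n$, so fewer steps may suffice for a fixed smooth design.

\appendix
\section{Additional Proofs}

\subsection{An energy estimate for the local linear smoother}\label{app:blow}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
Put $v=(x-\mu)/\mu'$, so that $a_u=m_u+vm_u'$. For complex $u$, integration by parts gives
\begin{equation}\label{eq:energy}
\re\int_0^1a_u\overline{G_u}\,f=\int_0^1\big\{Zf-\tfrac12(vZf)'\big\}|m_u|^2+\tfrac12\big[vZf|m_u|^2\big]_0^1 .
\end{equation}
The last term is nonnegative, because $0<\mu<1$ implies $v(0)<0<v(1)$.

We show that the expression in braces is at least $c$. By reflection it is enough to consider $x\le\frac12$. There, \eqref{eq:quad} gives $h^kZ^{(k)}(x)=f(x)\Phi^{(k)}(t)+o(1)$ uniformly, for $k\le3$ and $t=x/h$. Set $r=K/\Phi$ and $V=1+r'=1-r(t+r)$. Then $rV'=(1-V)^2-r^2V$, and since $v=O(h)$,
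\[
1-\frac{(vZf)'}{2Zf}=1+\frac{(K/V)'}{2\Phi}+o(1)=\frac{V(3-2tr)-1}{2V^2}+o(1).
\]
Sampford (1953) proved that $r$ is convex with $-1<r'<0$. So $r$ decreases, while $V$ increases and lies in $(0,1)$. Evaluating $r$ and $V$ at the left endpoints gives the following bounds. In the last column we use $tr\le K(1)/\Phi(0.45)$.
\[
\begin{array}{lcccc}
\hline
\text{Range of }t&[0,0.1]&[0.1,0.25]&[0.25,0.45]&[0.45,\infty)\\
\hline
\text{Lower bound for }V&0.363&0.385&0.421&0.472\\
\text{Upper bound for }tr&0.080&0.184&0.291&0.360\\
\hline
\end{array}
\]
In each column $V(3-2tr)>1.01$. Thus \eqref{eq:energy} is at least $c\|G_u\|^2$.

Let $\eta=n^{-A-1}$ and define the inner product $\langle u,u'\rangle_*=\langle Nu,u'\rangle_Z+\eta\langle u,u'\rangle_n$. Then $\sqrt\eta\|u\|_n\le\|u\|_*\le C\|u\|_n$. Suppose that $\|u\|_*=1$, and write $X=\|G_u\|$ and
\[
z=\langle Su,u\rangle_*=\int a_u\overline{G_u}\,dP_n+\eta\langle Su,u\rangle_n .
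\]
The functions $a_u$ and $ha_u'$ are combinations of $G_u$, $hG_u'$ and $h^2G_u''$ with bounded coefficients. By Lemma~\ref{lem:local}, all five have norms $\|\cdot\|$ and $\|\cdot\|_n$ at most $L^C(X+\sqrt\eta)$. By \eqref{eq:quad} and \eqref{eq:energy}, the first term of $z$ has real part at least $cX^2-\eta$. The second has modulus at most $L^C\sqrt\eta(X+\sqrt\eta)$. Therefore
\[
\re z\ge cX^2-L^C\eta,\qquad |z|\le L^C(X^2+\eta).
\]
It follows that, for some $T\le L^C$, every point $z$ of the numerical range of $S$ satisfies $|z|\le T\re z+n^{-A}$.

Put $t_0=lT$ and write
\[
q_l(z)=q_l(z)e^{-t_0z}+\frac{1-e^{-t_0z}}z\;zq_l(z).
\]
On the numerical range, $|q_l(z)e^{-t_0z}|\le(l+1)e^{l|z|-t_0\re z}\le e(l+1)$ and $|(1-e^{-t_0z})/z|\le et_0$. By Crouzeix and Palencia (2017), $\|F(S)\|_*$ is at most $1+\sqrt2$ times the supremum of $|F|$ on the numerical range, for every entire $F$. Hence $u=q_l(S)y$ equals $F_1(S)y+F_2(S)Su$, where both matrices have norm at most $n^C$. Since $S\one=\one$, the matrix $F_2(S)$ maps constant vectors to constant vectors. This proves the lemma.
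\end{proof}

\subsection{Locality of the sharpened smoother}\label{app:comm}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
All operator norms and inequalities refer to $\langle\cdot,\cdot\rangle_Z$. Let $U_\xi$ be the unitary operator of multiplication by $e^{i\xi\cdot x_j}$, and let $N_\xi=U_\xi NU_\xi^{-1}$. The quadratic form of $N_\xi$ is \eqref{eq:form} with the weight $e^{-h^2|\omega-\xi|^2/2}$.

Suppose that $\rho|\xi|\le1$. On $|\omega|\le\kappa\Lambda$ the logarithms of the two weights differ by at most $C\rho|\xi|$. For large $\kappa$, the other frequencies contribute at most $(n\tau)^{-1}\|u\|_Z^2$ to either form. With $\eta=C\rho|\xi|+1/n$, we obtain
\[
e^{-\eta}(N+\tau^{-1})\le N_\xi+\tau^{-1}\le e^{\eta}(N+\tau^{-1}).
\]
The logarithm is operator monotone, so $\|\log(N_\xi+\tau^{-1})-\log(N+\tau^{-1})\|\le\eta$.

Let $F(t)=\Theta(e^t-\tau^{-1})$. By \eqref{eq:strength}, $F$, $F'$ and $F''$ are bounded on $[-\log\tau,\log(1+\tau^{-1})]$. Extend $F$ to a $C^2$ function with comparable bounds and support of length $O(L)$. Then
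\[
\int|\omega\hat F(\omega)|\,d\omega\le C(\|F'\|_{L^2}+\|F''\|_{L^2})\le C\sqrt L .
\]
For self-adjoint $H$ and $H'$ we have $\|e^{i\omega H}-e^{i\omega H'}\|\le|\omega|\,\|H-H'\|$. Fourier inversion therefore gives
\[
\|U_\xi\Theta(N)-\Theta(N)U_\xi\|=\|\Theta(N_\xi)-\Theta(N)\|\le C\sqrt L\,(\rho|\xi|+1/n).
\]
The same bound holds for $\rho|\xi|>1$, since $\Theta$ is bounded.

Let $\chi$ be the indicator of the $4\delta$-neighbourhood of $\partial\Omega$, convolved with a smooth probability density supported in the ball of radius $\delta$. Then $\chi=1$ on $\Gamma_{3\delta}$, $\|\chi\|_n^2\le C\delta$, and $\int(1+|\xi|)|\hat\chi(\xi)|\,d\xi\le C\delta^{-d-1}=Ch^{-1/2}$. Integrating the last bound against $|\hat\chi|$ gives $\|\chi\Theta(N)-\Theta(N)\chi\|\le CL\sqrt h$. Hence
\[
\|\chi\Theta(N)y\|_n\le C\|\chi y\|_n+CL\sqrt h\,\|y\|_n\le C(\sqrt\delta+L\sqrt h)\max_i|y_i| ,
\]
and the lemma follows from (C1).
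\end{proof}

\end{document}
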